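# Gaussian Process Regression from Noisy States via Debiased Trigonometric Features: Uniform Bounds and Their Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Model Predictive Control (MPC) with Gaussian process (GP) models rests on uniform uncertainty bounds. The available bounds allow noise on the measured successor state, but treat the current state as exact, and they fail when it is not. We remove this assumption. Using debiased features, we derive an explicit bound that holds at all times and without excitation. Its width is within a factor of four of the RKHS term of a GP that knows the true states and is regularized at level $\sqrt{N\log\log N}$. No method can lower this level below order $\sqrt N$. We then determine how fast such bounds can contract for the squared-exponential kernel. Whereas the classical rates under Gaussian input noise are logarithmic, here **every** known noise law admits a polynomial rate under excitation. The optimal exponent is $1/2$ for bounded noise, $1/4$ for Gaussian noise of any variance, and $1/8$ for the worst law. Finally, we obtain a safety guarantee for output-feedback MPC.

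**Keywords:** Gaussian processes; Model predictive control; Uniform uncertainty bounds; Errors in variables; Minimax rates.

## 1 Introduction

A learning-based predictive controller is only as safe as the error bound attached to its model. For GP models, bounds that hold simultaneously at all state–input pairs are well developed [1–6], and they underlie safe exploration schemes such as [7]. Jagdt et al. [8] recently carried them over to a scalable model, the deterministic trigonometric feature GP (DTF-GP).

All of these results take the regression inputs to be known exactly, as is customary in GP-based MPC [9, Remark 2]. Along a trajectory, however, the noisy output of one sample is the input of the next. The resulting error does not average out. For a scalar linear function whose input and input noise are independent, centered and of equal variance, the posterior mean converges to half the true slope while the posterior variance tends to zero. The usual bound then eventually excludes the true function.

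Earlier work on input noise falls into three groups: (i) GP models with uncertain inputs, (ii) nonparametric deconvolution, and (iii) corrected estimating equations.

In group (i), the input noise is linearized [10] or the hidden inputs are inferred [11]. The former gives no coverage guarantee, and the contraction theorem in [11] requires the noise variance to vanish with the sample size.

Group (ii) treats independent samples. The minimax rates over Hölder classes are logarithmic under Gaussian noise [12], the faster rates in [13] need a smooth input density, and the confidence bands in [14] are asymptotic. Even a regression coefficient on a non-analytic function of the hidden input cannot be estimated at a polynomial rate under Gaussian noise [15].

Group (iii) replaces functions of the hidden input by unbiased estimates [16–19]. We borrow this idea, which has mainly been analyzed asymptotically and for finitely many parameters. We know of no earlier GP bound that is valid at all times under feedback and contracts despite state measurement noise, nor of the optimal rates for the squared-exponential kernel.

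This paper provides both. Its contributions are:

1. an explicit uniform bound for noisy inputs, which extends the bound of [8] and whose additional regularization is optimal up to an iterated logarithm (Theorem 1 and Proposition 2);
2. a polynomially contracting bound for every known noise law, with matching lower bounds and a change of regime at Gaussian noise (Theorems 2 and 3);
3. a safety guarantee for MPC that learns from noisy states (Corollary 2).

## 2 Problem statement

We consider the system
$$x_{i+1}=h(x_i,u_i)+g(x_i,u_i)+w_i,\qquad \hat x_i=x_i+v_i,\tag{1}$$
with nominal model $h$, unknown model error $g$, process noise $w_i$ and sensor noise $v_i$. After scaling, $z_i=(x_i,u_i)$ lies in $\mathcal Z=\mathcal X\times\mathcal U\subseteq[-1,1]^d$. Each state component gives a regression problem
$$\hat z_i=z_i+\eta_i,\qquad y_i=f(z_i)+\varepsilon_i,\qquad f=h+g.\tag{2}$$
Here $\eta_i=(v_i,0)$, while $y_i$ and $\varepsilon_i$ are the corresponding components of $\hat x_{i+1}$ and $w_i+v_{i+1}$. The inputs $z_i$ are hidden.

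**Assumption 1.** There are $\sigma$-fields $\mathcal G_1\subseteq\mathcal F_1\subseteq\mathcal G_2\subseteq\mathcal F_2\subseteq\cdots$ such that:

- (a) $z_i$ is $\mathcal G_i$-measurable, and $\varepsilon_i$ is $\mathcal F_{i+1}$-measurable and conditionally $R$-sub-Gaussian given $\mathcal F_i$;
- (b) $\eta_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal G_i$, and has a known characteristic function $\psi(\omega)=\mathbb E e^{\mathrm i\omega^\top\eta_i}$.

The assumption allows $\varepsilon_i$ and $\eta_{i+1}$ to be dependent. It covers (1) with independent, centered sub-Gaussian noises under any controller that computes $u_i$ from $\hat x_1,\dots,\hat x_{i-1}$. Controllers that also use $\hat x_i$ are treated in Section 6.1.

Write the kernel as $k(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ takes values in a separable real Hilbert space. We assume $h=\langle\theta_h,\phi\rangle$, which can be arranged by appending $h$ as a feature. Let $B>0$ bound the norm of $g$ in the reproducing kernel Hilbert space (RKHS), and put $\bar B=B+\|\theta_h\|$.

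A *uniform bound* is a sequence $(\mu_N,\nu_N)$, computed from the first $N$ samples, such that
$$\mathbb P\big[\,|g(z)-\mu_N(z)|\le\nu_N(z)\ \ \forall z\in\mathcal Z,\ \forall N\ge1\,\big]\ge1-\delta\tag{3}$$
for every such $g$ and every process satisfying Assumption 1.

Several results use the following kernel class, where $j$ is a multi-index.

**Assumption 2.** $\phi(z)=\sum_j a_jz^j$ with $\|a_j\|\le C_0^{|j|+1}/\sqrt{|j|!}$.

A stationary kernel with spectral measure $S$ has the features $\phi(z)=(e^{\mathrm i\omega^\top z})_\omega$ in the real space of conjugate-symmetric elements of $L^2(S)$. It satisfies Assumption 2 if
$$\int e^{c_0|\omega|^2}S(\mathrm d\omega)<\infty\quad\text{for some }c_0>0.\tag{4}$$
Indeed, $a_j=(\mathrm i\omega)^j/j!$, $|\omega|^{2n}\le n!\,c_0^{-n}e^{c_0|\omega|^2}$ and $j!\ge|j|!/d^{|j|}$. This includes the squared-exponential (RBF) kernel and its periodic counterpart in [8]. Polynomial and trigonometric features may be appended.

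Below, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on the sample size, the polynomial degrees, or, in Proposition 1, the noise scale $s$.

## 3 Gaussian process regression via debiased features

We first debias trigonometric features, then define the posterior, and finally show that debiased features exist for common sensors.

### 3.1 Debiasing trigonometric features

Additive noise multiplies the mean of a trigonometric feature by $\psi(\omega)$. Products of such features are again trigonometric. Therefore
$$\hat\phi_i(\omega)=\frac{e^{\mathrm i\omega^\top\hat z_i}}{\psi(\omega)},\qquad
\hat P_i(\omega,\omega')=\frac{e^{\mathrm i(\omega-\omega')^\top\hat z_i}}{\psi(\omega-\omega')}\tag{5}$$
are unbiased for $\phi_i=\phi(z_i)$ and $\phi_i\phi_i^*$. For a DTF-GP with $M$ features, they are bounded whenever $\psi$ does not vanish at the retained frequencies and their differences. The grid has $O(M)$ such differences, so accumulating (5) costs $O(M)$ per sample.

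The analysis needs only the following properties.

**Definition 1.** Let $\hat\phi_i$ and $\hat P_i$ be observable and $\mathcal F_i$-measurable, with $\hat P_i$ self-adjoint and Hilbert–Schmidt. Set
$$U_i=\hat\phi_i-\phi_i,\qquad Q_i=\hat P_i-\phi_i\phi_i^*-U_i\phi_i^*-\phi_iU_i^*.$$
We call $(\hat\phi_i,\hat P_i)$ *debiased features of level $\kappa$* if $U_i$ and $Q_i$ have mean zero given $\mathcal G_i$, and
$$\mathbb E\big[e^{\|U_i\|^2/\kappa^2}\mid\mathcal G_i\big]\le2,\qquad
\mathbb E\big[e^{\|Q_i\|_{\rm HS}/\kappa^2}\mid\mathcal G_i\big]\le2.$$
Level zero means $U_i=0$ and $Q_i=0$.

### 3.2 Debiased posterior

For a regularization parameter $\lambda>0$, let $\hat G_N=\sum_{i\le N}\hat P_i$ and $\hat V_N=\hat G_N+\lambda I$. Define
$$\mu_N(z)=\phi(z)^*\hat V_N^{-1}\Big(\sum_{i\le N}y_i\hat\phi_i-\hat G_N\theta_h\Big),\qquad
\sigma_N^2(z)=\lambda\,\phi(z)^*\hat V_N^{-1}\phi(z).\tag{6}$$
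Our benchmark is the GP that knows the hidden inputs. With $G_N=\sum_{i\le N}\phi_i\phi_i^*$, its posterior variance is
$$\sigma^{\rm true}_{N,\lambda}(z)^2=\lambda\,\phi(z)^*(G_N+\lambda I)^{-1}\phi(z).$$

### 3.3 Existence of debiased features

With infinitely many frequencies, (5) can fail because $\psi$ decays or vanishes. The next result deals with both obstacles, and also with unknown noise laws.

**Proposition 1.** Fix $s_0>0$ and let $s\le s_0$. Debiased features of level $\kappa\le Cs$ exist in each of the following cases.

- (a) *Gaussian noise.* Assumption 1(b) holds with centered Gaussian noise of covariance $\Sigma\preceq s^2I$. The kernel satisfies (4) with $c_0\ge4s_0^2$, possibly with a linear kernel added.
- (b) *Bounded noise.* Assumptions 1(b) and 2 hold, $\mathbb E\eta_i=0$, and $|\eta_i|\le s$.
- (c) *Unknown law, occasional re-reading.* Assumption 2 holds, and a first reading $\hat z_i$ is $\mathcal G_i$-measurable. The sensor is read $m_i$ more times, where $m_i$ is independent of $\mathcal G_i$ and $\mathbb P(m_i\ge l)=p^l$ for a fixed $p\in(0,1)$. Each reading is within $s$ of $z_i$. Each additional reading has mean $z_i$ given $\mathcal G_i$, $m_i$ and the preceding readings.

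*Proof.* Case (a) uses (5). Case (b) avoids the zeros of $\psi$ by passing to complex frequencies. Case (c) uses a randomly truncated Taylor series. See Appendix B. ∎

For the RBF kernel, case (a) allows $s_0$ up to a third of the smallest lengthscale. Case (c) needs only $p/(1-p)$ additional readings per step on average, and its noise may depend on the state.

## 4 Uniform uncertainty bound

Section 4.1 states the bound, and Section 4.2 shows that its dependence on $N$ cannot be improved. No excitation is assumed.

### 4.1 Uniform uncertainty bound for noisy inputs

Fix $\lambda_0>0$ and $\delta\in(0,1)$. Let $\gamma_N$ bound $\ln\det(I+K_N/\lambda_0)$ over all Gram matrices $K_N$ of $N$ points in $\mathcal Z$. One can take $\gamma_N=O(M\log N)$ for $M$ bounded features, and $\gamma_N=O(\log^{d+1}N)$ for the RBF kernel [1]. Put
$$L_N=\ln\frac{10(2+\log_2N)^2}{\delta},\qquad
\Gamma_N=\sqrt{L_N(\gamma_N+L_N)},\qquad
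\Lambda_N=\sqrt{L_N(N+L_N)}.$$

**Theorem 1.** Suppose Assumption 1(a) holds and debiased features of level $\kappa$ are available. Let $|g-\langle\theta_g,\phi\rangle|\le\tau$ on $\mathcal Z$ for some $\|\theta_g\|\le B$. With probability at least $1-\delta$, the following holds for all $N\ge1$, all $z\in\mathcal Z$ and all $\lambda\ge\lambda_0$ with
$$\rho_N=\frac{8\kappa\Gamma_N}{\sqrt\lambda}+\frac{3\kappa^2\Lambda_N}{\lambda}<1.$$
The operator $\hat V_N$ is positive definite, and
$$|g(z)-\mu_N(z)|\le\tau+\beta_N\sigma_N(z),\qquad
\frac{\sigma^{\rm true}_{N,\lambda}(z)}{\sqrt{1+\rho_N}}\le\sigma_N(z)\le\frac{\sigma^{\rm true}_{N,\lambda}(z)}{\sqrt{1-\rho_N}},\tag{7}$$
where
$$\beta_N=\frac1{\sqrt{1-\rho_N}}\left(B+\frac{R\sqrt{\gamma_N+2\ln(5/\delta)}+\tau\sqrt N}{\sqrt\lambda}+\rho_N\bar B+\frac{9(R+\tau)\kappa\Lambda_N}{\lambda}\right).$$

*Proof.* The terms of first order in the noise are self-normalized by the hidden operator $G_N$. Only terms of second order grow like $\sqrt N$. See Appendix C. ∎

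For $\kappa=0$, this has the form of the bound in [8], with $\tau$ bounding the projection error. The a priori quantity $\gamma_N$ replaces the log-determinant because $K_N$ is now hidden. For $\kappa>0$, the additional terms can be absorbed by increasing $\lambda$.

**Corollary 1.** Let $\tau=0$ and $\vartheta=(R+\kappa\bar B)/B$, and use
$$\lambda_N=\max\big\{\lambda_0,\ (32\vartheta\Gamma_N)^2,\ 36\kappa\vartheta\Lambda_N\big\}.$$
With probability at least $1-\delta$, for all $N$ and $z$,
$$|g(z)-\mu_N(z)|\le\beta_N\sigma_N(z)\le4B\,\sigma^{\rm true}_{N,\lambda_N}(z).$$

*Proof.* This choice gives $\rho_N\le B/(2\bar B)\le1/2$. Since $\gamma_N+2\ln(5/\delta)\le\Gamma_N^2$, each term containing $R$ is at most $B/4$. Hence $\beta_N\le2\sqrt2B$, and (7) gives the claim. ∎

### 4.2 Optimality of the regularization

For polylogarithmic $\gamma_N$, we have $\lambda_N=O(\kappa\vartheta\sqrt{N\log\log N})$. The factor $\sqrt N$ is necessary for every method.

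**Proposition 2.** Let $\mathcal Z=[-1,1]$, $h=0$ and $R>0$, and let $k$ be the RBF kernel with unit variance and lengthscale $\ell$. Suppose the input noise has a density with finite Fisher information $s^{-2}$. For every uniform bound and all large $N$, there are an instance of (2) and a point $t$ such that, with probability at least $3/4-2\delta$,
$$\nu_N(t)^2\ \ge\ \frac{sR\sqrt N}{150\,B\ell\,\lambda}\ B^2\sigma^{\rm true}_{N,\lambda}(t)^2\qquad\text{for all }\lambda>0.$$

*Proof.* The inputs stay within $O(N^{-1/4})$ of the origin, where the noise conceals the slope of $g$. See Appendix D. ∎

When $\kappa=O(s)$ and $s\bar B=O(R)$, Corollary 1 thus also has the right dependence on $s$, $R$ and $B$.

## 5 Optimal contraction rates

We now allow an arbitrary noise law, of any scale and without moment conditions. Exactly debiased features need not exist in this generality.

### 5.1 Noise index and excitation

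**Definition 2.** The noise *has index* $\alpha\in(0,1]$ if there is $c\in(0,1]$ with the following property. For every integer $m\ge1$ and $W=cm^{1-\alpha}$, the set
$$E_m=\{\omega\in[-W,W]^d:\ |\psi(\omega)|\ge ce^{-m}\}$$
occupies at least a fraction $c$ of the cube.

Roughly, the noise inflates the sampling error of an $n$-th moment of the hidden inputs by at most $n^{\alpha n}$.

**Lemma 1.** Every law has index $1$. Every sub-Gaussian law has index $1/2$. Every bounded law has all indices $\alpha>0$. If $|\psi(\omega)|\ge c\,e^{-C|\omega|^q}$ for some $q>1$, the law has index $1-1/q$.

The proof is in Appendix E.

We call the inputs *exciting* if the conditional law of $z_i$ given $z_1,\dots,z_{i-1}$ has a density bounded by a constant $K$. Process noise and input dither with bounded densities suffice. The trajectory may remain in a small part of $\mathcal Z$, and its density need not be smooth.

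### 5.2 Upper and lower bounds

Define
$$r(\alpha)=\min\Big\{\frac1{2+4\alpha},\ \frac1{8\alpha}\Big\}.$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold and the noise has index $\alpha$. There is a uniform bound such that, whenever the inputs are exciting, with probability at least $1-2\delta$,
$$\sup_{z\in\mathcal Z}\nu_N(z)\le N^{-r(\alpha)+o(1)}\qquad\text{for all }N\ge N_0.$$
For given $K$, both $N_0$ and the $o(1)$ term are deterministic and uniform over $g$ and the input process. Up to sample size $N$, the bound uses the data only through $O(\log^{d+1}N)$ running sums of trigonometric features. Evaluating it takes two linear programs in $O(\log^dN)$ variables.

*Proof.* Trigonometric polynomials with frequencies in $E_m$ estimate the moments of the hidden inputs. These estimates confine the Taylor coefficients of $f$ to a polytope. See Appendix E. ∎

The bound is valid without excitation, which is needed only for its contraction.

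For the converse, let $p_0(t)=\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. We consider noise densities $p_\eta$ satisfying
$$\int_{\mathbb R}\frac{\sup_{|t|\le1}|p_\eta^{(n)}(x-t)|^2}{(p_0*p_\eta)(x)}\,\mathrm dx\le C^n\,(n!)^2\,n^{-2\alpha n}\qquad\text{for all }n\ge1.\tag{8}$$

**Theorem 3.** Let $\mathcal Z=[-1,1]^d$, $h=0$ and $R>0$, and let $k$ be an RBF kernel. Suppose the first coordinate of $\eta_i$ is independent of the others and has a density satisfying (8). Let $r'>r(\alpha)$. For all large $N$ and every estimator $\mu_N$, there is an instance satisfying Assumption 1, with $\|g\|\le B$ and independent inputs of density at most one, such that
$$\mathbb P\Big[\sup_{z\in\mathcal Z}|g(z)-\mu_N(z)|\ge N^{-r'}\Big]\ge\frac13.$$
Every Gaussian density satisfies (8) with $\alpha=1/2$. For each $\alpha\in(0,1]$, some density of index $\alpha$ satisfies (8).

*Proof.* For $\alpha\le1/2$, we hide a Chebyshev polynomial in $g$. For $\alpha>1/2$, we hide one of twice the degree in the input density, where it aliases onto $g$. See Appendix F. ∎

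Adding independent noise cannot help an estimator, and $N^{-1/2}$ cannot be beaten even with exact inputs. The optimal exponents are therefore as follows.

| Input noise | Optimal exponent |
|---|---|
| Bounded, Laplace or Cauchy | $1/2$ |
| Nondegenerate Gaussian, possibly plus independent sub-Gaussian noise | $1/4$ |
| Worst law of index $\alpha$ | $r(\alpha)$ |
| Worst law overall | $1/8$ |

## 6 Closing the loop: Safe MPC from noisy states

### 6.1 Feedback from the current measurement

Assumption 1(b) prevents $u_i$ from depending on the error of the reading used for learning. Some restriction of this kind is necessary.

To see this, let $x_i$ and $v_i$ be independent and uniform on $[-1/2,1/2]$, and set $u_i=\hat x_i$. Let $y_i\in\{\pm R\}$ have conditional mean $g(x_i,u_i)=b(2x_i-u_i)$, with $|b|\le R$. By exchangeability, $\mathbb E[x_i-v_i\mid\hat x_i]=0$. The law of the data is therefore the same for all $b$, although the inputs are exciting.

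A one-step delay is not the only remedy. In Proposition 1(c), the controller may use the first reading freely. For Gaussian noise, one reading can be split in two, as in [20]. Draw an independent copy $\zeta_i$ of $v_i$ and fix $b>0$. The readings $\hat x_i+b\zeta_i$ and $\hat x_i-\zeta_i/b$ have independent errors. Giving the first to the controller and the second to the learner restores Assumption 1, and Theorem 2 still yields the exponent $1/4$.

### 6.2 Safety guarantee

We follow the scheme of [7], assuming known bounds on $w_i$ and $v_i$. All feedback laws obey the timing required by the chosen uncertainty bound. Suppose a backup controller satisfies the constraints forever once the state is in a set $\mathcal X_{\rm safe}$.

A finite sequence of output-feedback laws is *certified* if it satisfies the constraints and ends in $\mathcal X_{\rm safe}$. This must hold for all admissible noises, all model errors within the current bounds, and all current states consistent with these and the measurements. The controller adopts a new certified plan whenever it finds one. Otherwise it continues the previous plan, followed by the backup controller.

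**Corollary 2.** Suppose a certified plan exists initially, and each state component uses a bound from Corollary 1 or Theorem 2. Then
$$\mathbb P[\,x_i\in\mathcal X,\ u_i\in\mathcal U\ \ \forall i\,]\ge1-n_x\delta,$$
where $n_x$ is the state dimension.

*Proof.* Let $T$ be the first time with $z_T\notin\mathcal Z$. From index $T$ on, replace the data by fresh samples at a fixed point of $\mathcal Z$. Since $z_i$ is $\mathcal G_i$-measurable, the modified data satisfy the hypotheses. All their bounds therefore hold with probability at least $1-n_x\delta$.

The bounds used up to time $T$ involve only unmodified samples. On this event, every plan used up to $T$ is valid for the true system. A finite $T$ would then give $z_T\in\mathcal Z$, a contradiction. ∎

## 7 Conclusions

Uniform GP bounds survive state measurement noise once the features are debiased. On arbitrary trajectories, with the sensors of Proposition 1, the cost is a regularization of order $\sqrt N$ up to an iterated logarithm. On exciting trajectories, the RBF kernel admits a polynomial rate for every known noise law, with optimal worst-case exponent $r(\alpha)$.

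The $o(1)$ term in Theorem 2 decays only like $1/\log\log N$, so Theorem 1 is the relevant statement at moderate sample sizes. Its constants have not been optimized or tested numerically. As in the noise-free theory, $B$ must be known. The case of an unknown noise law with a single reading per step is not addressed.

## Appendix A. Cited tools

**Self-normalized inequality** [2, Corollary 3.5], [4]. Under Assumption 1(a), with probability at least $1-\delta'$, for all $N$,
$$\Big\|(G_N+\lambda_0I)^{-1/2}\sum_{i\le N}\varepsilon_i\phi_i\Big\|^2\le R^2\big(\ln\det(I+K_N/\lambda_0)+2\ln(1/\delta')\big).$$

**Remez inequality** [21]. Let $q$ be a real polynomial of degree at most $m$, and let $E\subseteq[-1,1]^d$ have relative volume $v>0$. Then
$$\sup_{[-1,1]^d}|q|\le(4d/v)^m\sup_E|q|.$$
We combine this with the standard fact that, for $m\ge1$, the absolute coefficients of $q$ sum to at most $C^m\sup_{[-1,1]^d}|q|$.

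**Minimum modulus theorem** [22, Chapter I, Theorem 11, with parameter $1/32$]. Let $F$ be entire with $F(0)=1$, and let $W>0$. In the disc $|\zeta|\le W$, outside discs whose diameters sum to at most $W/4$,
$$\ln|F(\zeta)|\ge-7\ln\max_{|\xi|\le2eW}|F(\xi)|.$$

**RBF basis** [23]. The functions $t^ne^{-t^2/(2\ell^2)}/(\ell^n\sqrt{n!})$, $n\ge0$, form an orthonormal basis of the RKHS of the one-dimensional RBF kernel with unit variance. Their tensor products do so in higher dimensions.

## Appendix B. Proof of Proposition 1

In each case we construct unbiased estimates of the form
$$\hat\phi_i=\phi(\tilde z_i)+E_1,\qquad \hat P_i=\phi(\tilde z_i)\phi(\tilde z_i)^*+E_2.$$
With $D=\phi(\tilde z_i)-\phi_i$, this gives
$$U_i=D+E_1,\qquad Q_i=DD^*+E_2-E_1\phi_i^*-\phi_iE_1^*.\tag{9}$$
The map $\phi$ is Lipschitz, globally in case (a) and on compact sets otherwise. Thus $\|D\|\le C|\tilde z_i-z_i|$.

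**(a)** Use (5) with $\tilde z_i=\hat z_i$. We have
$$|1/\psi(\omega)-1|^2\le s^4|\omega|^4e^{s^2|\omega|^2}.$$
Together with $|\omega-\omega'|^2\le2|\omega|^2+2|\omega'|^2$ and (4), this bounds $\|E_1\|$ and $\|E_2\|_{\rm HS}$ by $Cs^2$.

For a linear part, estimate $z$, $zz^\top$ and $ze^{\mathrm i\omega^\top z}$ by
$$\hat z,\qquad \hat z\hat z^\top-\Sigma,\qquad(\hat z-\mathrm i\Sigma\omega)e^{\mathrm i\omega^\top\hat z}/\psi(\omega).$$
The last is unbiased because $\mathbb E[\eta e^{\mathrm i\omega^\top\eta}]=\mathrm i\Sigma\omega\,\psi(\omega)$. These terms add at most $Cs^2(1+|\eta_i|)$ to $\|E_2\|_{\rm HS}$. By (9), $\|U_i\|^2+\|Q_i\|_{\rm HS}\le C(|\eta_i|^2+s^2)$, which gives $\kappa\le Cs$.

**(b)** We use the contour argument familiar from the Malgrange–Ehrenpreis theory of convolution equations. For $|v|\le1$, the function $M(\zeta)=\mathbb Ee^{\zeta v^\top\eta}$ satisfies
$$|M(\zeta)|\le e^{s|\zeta|},\qquad |M(\zeta)-1|\le s^2|\zeta|^2e^{s|\zeta|}.$$
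The minimum modulus theorem with $W=2n$ gives a circle about the origin, with radius in $[n,2n]$, on which $|M|\ge e^{-77ns}$. Integrating over this circle, define
$$F_{v,n}(x)=\operatorname{Re}\frac{n!}{2\pi\mathrm i}\oint\frac{e^{\zeta v^\top x}}{\zeta^{n+1}M(\zeta)}\,\mathrm d\zeta.$$
Cauchy's formula gives $\mathbb EF_{v,n}(z+\eta)=(v^\top z)^n$. Replacing $1/M$ by $1$ in the integral gives $(v^\top x)^n$. Since $n!\le n^n$, it follows that
$$|F_{v,n}(x)-(v^\top x)^n|\le s^2C^n\qquad\text{for }|x|\le\sqrt d+s_0.$$

By polarization, a monomial of degree $n$ equals $n^n/n!\le e^n$ times an average of terms $\pm(v^\top z)^n$ with $|v|\le1$. We thus obtain functions $F_j$, with $F_0=1$, such that $\mathbb EF_j(z+\eta)=z^j$ and $|F_j(x)-x^j|\le s^2C^{|j|}$. Set
$$\hat\phi_i=\sum_ja_jF_j(\hat z_i),\qquad\hat P_i=\sum_{j,l}a_ja_l^*F_{j+l}(\hat z_i).$$
By Assumption 2, the series converge absolutely, and $E_1,E_2=O(s^2)$ for $\tilde z_i=\hat z_i$. Now (9) gives the claim.

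**(c)** We use random truncation, as in [24]. Let $F$ be $\phi$ or $\phi\phi^*$, and let $\xi_l$ be the $l$-th additional reading minus $\hat z_i$. Define
$$\hat F=\sum_{n=0}^{m_i}\frac{p^{-n}}{n!}\,\mathrm D^nF(\hat z_i)[\xi_1,\dots,\xi_n].$$
Since $F$ is entire, $\|\mathrm D^nF\|/n!\le C(p/(4s_0))^n$ on the relevant compact set. As $|\xi_l|\le2s$, the terms with $n\ge2$ sum to $O(s^2)$.

By successive conditioning, the mean of $\hat F$ is the Taylor series of $F$ about $\hat z_i$ evaluated at $z_i$, which is $F(z_i)$. Let $\tilde z_i=\hat z_i+\xi_1/p$ if $m_i\ge1$, and $\tilde z_i=\hat z_i$ otherwise. Then $\hat F=F(\tilde z_i)+O(s^2)$ and $|\tilde z_i-z_i|\le Cs$, so (9) applies. ∎

## Appendix C. Proof of Theorem 1

The following lemma adapts the method of Pinelis [25]. A related use of that method for self-normalized sums appears in [26].

**Lemma 2.** In a separable Hilbert space, let $Y_0=0$ and $Y_i=T_iY_{i-1}+d_i$. Suppose the $T_i$ are predictable linear contractions and the $d_i$ are martingale differences. Suppose also that the conditional mean of $e^{\|d_i\|/c_i}$ is at most $2$, for predictable $c_i\le\bar c$, where $c_i=0$ means $d_i=0$. Put $v_N=\sum_{i\le N}c_i^2/\bar c^2$. With probability at least $1-\delta/5$,
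$$\|Y_N\|\le3\bar c\sqrt{L_N(v_N+L_N)}\qquad\text{for all }N.$$

*Proof.* Using $\sinh a\le a\cosh a$, the function $u(t)=\cosh\|x+td\|$ satisfies
$$u''(t)\le\|d\|^2u(t)\le\|d\|^2e^{t\|d\|}\cosh\|x\|\qquad(t\ge0).$$
For centered $d$, Taylor's formula therefore gives
$$\mathbb E\cosh\|x+d\|\le\cosh\|x\|\ \mathbb E\big[e^{\|d\|}-\|d\|\big].$$
For $0<t\le1/\bar c$, the power series bounds the conditional mean of $e^{t\|d_i\|}-t\|d_i\|$ by $1+t^2c_i^2$. Hence $\cosh(t\|Y_N\|)e^{-t^2\bar c^2v_N}$ is a supermartingale.

Apply Ville's inequality at each $t=2^{-j}/\bar c$, $j\ge0$, with failure probability $\delta/(5(j+1)(j+2))$. This yields
$$\|Y_N\|\le\bar c\,(2^{-j}v_N+2^jL_N)\qquad\text{for all }N\text{ and }0\le j\le\log_2N.$$
If $v_N\le L_N$, take $j=0$. Otherwise take $j$ with $2^j\le\sqrt{v_N/L_N}<2^{j+1}$, which is allowed because $v_N\le N$. ∎

Put $r_i=g(z_i)-\langle\theta_g,\phi_i\rangle$, and define
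$$S_N=\sum_{i\le N}\phi_iU_i^*,\qquad \bar Q_N=\sum_{i\le N}Q_i,\qquad Z_N=\sum_{i\le N}(\varepsilon_i+r_i)U_i.$$

**The sum $S_N$.** Let $A_i=G_i+\lambda_0I$. Apply Lemma 2 in the Hilbert–Schmidt norm to $Y_i=A_i^{-1/2}S_i$. The map $T_i$ is left multiplication by the contraction $A_i^{-1/2}A_{i-1}^{1/2}$.

The increment has norm $b_i\|U_i\|$, where $b_i^2=\phi_i^*A_i^{-1}\phi_i<1$. By the matrix determinant lemma,
$$\sum_{i\le N}b_i^2\le-\sum_{i\le N}\ln(1-b_i^2)=\ln\det(I+K_N/\lambda_0)\le\gamma_N.$$
Since $3x/4\le x^2/2+9/32$ and $\sqrt2e^{9/32}<2$, we may take $c_i=4\kappa b_i/3$ and $\bar c=4\kappa/3$. Thus
$$\|A_N^{-1/2}S_N\|_{\rm HS}\le4\kappa\Gamma_N.\tag{10}$$

**The sum $\bar Q_N$.** Lemma 2 with $T_i=I$ and $c_i=\kappa^2$ gives
$$\|\bar Q_N\|_{\rm HS}\le3\kappa^2\Lambda_N.\tag{11}$$

**The sum $Z_N$.** Let $R'=R+\tau$. Sub-Gaussianity gives $\mathbb E[e^{\varepsilon_i^2/(4R^2)}\mid\mathcal F_i]\le\sqrt2$. By convexity, also $\mathbb E[e^{(\varepsilon_i+r_i)^2/(4R'^2)}\mid\mathcal F_i]\le\sqrt2$. Moreover,
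$$\frac{|\varepsilon_i+r_i|\,\|U_i\|}{\sqrt2R'\kappa}\le\frac{(\varepsilon_i+r_i)^2}{4R'^2}+\frac{\|U_i\|^2}{2\kappa^2}.$$
Condition first on $\mathcal F_i$ and then on $\mathcal G_i$. The $i$-th summand is centered given $\mathcal G_i$ and satisfies the moment condition with $c_i=\sqrt2R'\kappa$. It is $\mathcal G_{i+2}$-measurable, so Lemma 2 applies to the even and odd indices separately. Hence
$$\|Z_N\|\le6\sqrt2R'\kappa\Lambda_N\le9R'\kappa\Lambda_N.\tag{12}$$

These four applications of Lemma 2, together with the self-normalized inequality at $\delta'=\delta/5$, hold jointly with probability at least $1-\delta$. We work on this event.

**Comparison of the operators.** Let $V=G_N+\lambda I\succeq A_N$. We have $\hat V_N-V=S_N+S_N^*+\bar Q_N$. By (10) and (11), $\|V^{-1/2}(\hat V_N-V)V^{-1/2}\|\le\rho_N$. Therefore
$$(1-\rho_N)V\preceq\hat V_N\preceq(1+\rho_N)V,\tag{13}$$
which proves positive definiteness and the variance comparison.

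**The estimation error.** Put $\theta=\theta_h+\theta_g$. By Definition 1,
$$\hat P_i\theta=\hat\phi_i\langle\phi_i,\theta\rangle+\phi_iU_i^*\theta+Q_i\theta.$$
Substituting this into (6) gives $\mu_N(z)-\langle\theta_g,\phi(z)\rangle=\phi(z)^*\hat V_N^{-1}X$, where
$$X=-\lambda\theta_g+\sum_{i\le N}\varepsilon_i\phi_i+\sum_{i\le N}r_i\phi_i-(S_N+\bar Q_N)\theta+Z_N.$$
By Cauchy–Schwarz and (13),
$$|\phi(z)^*\hat V_N^{-1}X|\le\frac{\sigma_N(z)}{\sqrt{1-\rho_N}}\cdot\frac{\|V^{-1/2}X\|}{\sqrt\lambda}.$$
The five terms of $X$ contribute to the last factor at most
$$B,\qquad\frac{R\sqrt{\gamma_N+2\ln(5/\delta)}}{\sqrt\lambda},\qquad\frac{\tau\sqrt N}{\sqrt\lambda},\qquad\rho_N\bar B,\qquad\frac{9R'\kappa\Lambda_N}{\lambda},$$
respectively. Adding the projection error $\tau$ completes the proof. ∎

## Appendix D. Proof of Proposition 2

Let $t^2=\ell sR/(4B\sqrt N)$, and draw the inputs independently and uniformly from $\{\pm t\}$. Let $y_i\in\{\pm R\}$ have conditional mean $g(z_i)$. By Hoeffding's lemma, the output noise is $R$-sub-Gaussian.

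Compare $g_0=0$ with $g_1(z)=(B/\ell)ze^{-z^2/(2\ell^2)}$, which has norm $B$. For large $N$, the value $b=g_1(t)$ satisfies $0.6Bt/\ell\le b\le Bt/\ell\le R$.

Write $p_\pm=p_\eta(\cdot\mp t)$. The $\chi^2$-divergence between the two laws of one observation is
$$\frac{b^2}{R^2}\int\frac{(p_+-p_-)^2}{2(p_++p_-)}
\le\frac{b^2}{R^2}\int(\sqrt{p_+}-\sqrt{p_-})^2
\le\frac{b^2t^2}{R^2s^2}\le\frac1{16N}.$$
Here we used $\|(\sqrt{p_\eta})'\|_2^2=1/(4s^2)$. By Pinsker's inequality, the laws of the two samples are within total variation distance $0.18$.

Under $g_0$, the interval at $t$ thus contains both $0$ and $b$ with probability at least $0.82-2\delta$. In that case,
$$\nu_N(t)^2\ge b^2/4\ge0.0225\,BsR/(\ell\sqrt N).$$
With probability tending to one, at least $N/3$ inputs equal $t$, and then $\sigma^{\rm true}_{N,\lambda}(t)^2\le3\lambda/N$. Combining the two estimates proves the claim. ∎

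## Appendix E. Proofs of Lemma 1 and Theorem 2

### E.1 Proof of Lemma 1

The first claim follows from continuity of $\psi$ at zero. The last follows by taking $c$ small in Definition 2.

For the others, apply the minimum modulus theorem to $F(\zeta)=\psi(\zeta v)$ with $|v|=1$. Its logarithmic modulus is at most $C(|\zeta|+|\zeta|^2)$ for sub-Gaussian noise and $C|\zeta|$ for bounded noise. For $W=cm^{1-\alpha}$ with small $c$ and the stated $\alpha$, we obtain $|\psi(tv)|\ge e^{-m}$ on at least three quarters of $[0,W]$. In polar coordinates, these frequencies fill at least a fraction $(3/4)^d$ of the ball of radius $W$. ∎

### E.2 Estimating monomials

**Lemma 3.** Suppose the noise has index $\alpha$, and let $m\ge1$. There are real trigonometric polynomials $F_j$, $|j|\le m$, built from a common set of $\binom{m+d}d$ frequencies, such that
$$\sup_{\mathbb R^d}|F_j|\le C^mm^{\alpha|j|},\qquad
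\sup_{z\in[-1,1]^d}|\mathbb EF_j(z+\eta)-z^j|\le C^mm^{\alpha(|j|-m)}.$$

*Proof.* The set $E_m$ is compact and has positive volume. Choose nodes $\omega_l\in E_m$ that maximize the absolute Vandermonde determinant for polynomials of degree at most $m$.

By Cramer's rule, the Lagrange polynomials $\sum_jL_{l,j}\omega^j$ of these nodes are bounded by one on $E_m$. The rescaled Remez inequality gives $|L_{l,j}|\le C^mW^{-|j|}$. Since $j!\le m^{|j|}$,
$$j!\sum_l|L_{l,j}|\le C^mm^{\alpha|j|}.\tag{14}$$
Define
$$F_j(x)=\operatorname{Re}\Big[\mathrm i^{-|j|}j!\sum_lL_{l,j}\frac{e^{\mathrm i\omega_l^\top x}}{\psi(\omega_l)}\Big].$$
The first estimate follows from (14) and $|\psi(\omega_l)|\ge ce^{-m}$.

Taking the expectation at $x=z+\eta$ replaces each fraction by $e^{\mathrm i\omega_l^\top z}$. If this exponential is further replaced by its Taylor polynomial of degree $m$, interpolation is exact and the result is $z^j$. The Taylor remainder is at most
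$$(dW)^{m+1}/(m+1)!\le C^mm^{-\alpha m}.$$
Together with (14), this gives the second estimate. ∎

### E.3 Construction of the bound

Put $\bar\alpha=\max\{\alpha+1/2,\,2\alpha\}$, so that $r(\alpha)=1/(4\bar\alpha)$. Let $n$ be the largest integer with $n^{2\bar\alpha n}\le N$, and let $m=\lceil\bar\alpha/\alpha\rceil n\ge2n$. Then $n=O(\log N/\log\log N)$, and
$$C^n=N^{o(1)},\qquad n^{-n/2}=N^{-r(\alpha)+o(1)},\qquad m^{-\alpha m}\le N^{-1/2+o(1)}.$$

For $|j|\le2n$, define the hidden moments and their estimates by
$$M_j=\frac1N\sum_iz_i^j,\qquad \hat M_j=\frac1N\sum_iF_j(\hat z_i),$$
$$Y_j=\frac1N\sum_if(z_i)z_i^j,\qquad \hat Y_j=\frac1N\sum_iy_iF_j(\hat z_i).$$

Up to the bias in Lemma 3, both $F_j(\hat z_i)-z_i^j$ and its product with $f(z_i)$ are bounded martingale differences. The terms $\varepsilon_iF_j(\hat z_i)$ are conditionally sub-Gaussian given $\mathcal F_i$.

Apply the Azuma–Hoeffding inequality with total failure probability $\delta/(N(N+1))$ at sample size $N$. This gives a computable $t_N=N^{-1/2+o(1)}$ such that, with probability at least $1-\delta$,
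$$|\hat M_j-M_j|,\ |\hat Y_j-Y_j|\le t_Nn^{\alpha|j|}\qquad\text{for all }N\text{ and }|j|\le2n.\tag{15}$$

The Taylor coefficients of $f$ satisfy $|f_l|\le b_l=\bar BC_0^{|l|+1}/\sqrt{|l|!}$. Since $n^k/k!\le e^n$, we have $b_l\le C^nn^{-|l|/2}$ for $|l|\le n$. Also, $\tau_n=\sum_{|l|>n}b_l\le C^nn^{-n/2}$. Set
$$\Delta_N=\tau_n+t_Nn^{\alpha n}\Big(1+\sum_{|l|\le n}b_ln^{\alpha|l|}\Big).$$
Because $\alpha+\max\{\alpha-1/2,0\}=\bar\alpha-1/2$,
$$\Delta_N\le C^n\big(n^{-n/2}+t_Nn^{(\bar\alpha-1/2)n}\big)=N^{-r(\alpha)+o(1)}.\tag{16}$$

Let $\mathbf M=(M_{j+l})$, $\hat{\mathbf M}=(\hat M_{j+l})$ and $\hat Y=(\hat Y_j)$, all indexed by $|j|,|l|\le n$. Identify polynomials of degree at most $n$ with their coefficient vectors, and define
$$\mathcal P_N=\big\{q:\ |q_l|\le b_l\ \ \forall l,\quad\|\hat Y-\hat{\mathbf M}q\|_\infty\le\Delta_N\big\}.$$
On the event (15), the Taylor polynomial of $f$ belongs to $\mathcal P_N$. Hence $g(z)$ lies in the interval
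$$\Big[\min_{q\in\mathcal P_N}q(z)-h(z)-\tau_n,\ \ \max_{q\in\mathcal P_N}q(z)-h(z)+\tau_n\Big].$$
Let $\mu_N(z)$ and $\nu_N(z)$ be its midpoint and half-width, setting both to zero if $\mathcal P_N$ is empty. This proves (3).

Each value of $n$ requires $O(n^d)$ sums of $e^{\mathrm i\omega_l^\top\hat z_i}$ and $y_ie^{\mathrm i\omega_l^\top\hat z_i}$. The complexity claims follow.

### E.4 Width under excitation

For $q\in\mathcal P_N$, the coefficient bounds and (15) give $\|(\hat{\mathbf M}-\mathbf M)q\|_\infty\le\Delta_N$. Consequently,
$$\|\mathbf M(q-q')\|_\infty\le4\Delta_N\qquad\text{for all }q,q'\in\mathcal P_N.\tag{17}$$

Now let $q$ have a coefficient vector of unit Euclidean norm. By the Remez inequality, the set $\{z\in[-1,1]^d:|q(z)|\le C^{-n}\}$ has volume less than $1/(2K)$ for a suitable $C$. Excitation therefore gives
$$\mathbb E[q(z_i)^2\mid z_1,\dots,z_{i-1}]\ge C^{-2n}/2.$$

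Apply Azuma–Hoeffding once more, now to the entries of $\mathbf M$. With probability at least $1-\delta$, for all $N$, the matrix $\mathbf M$ is within $N^{-1/2+o(1)}$ in operator norm of the average of the conditional moment matrices. Hence $\|\mathbf M^{-1}\|\le N^{o(1)}$ for all $N\ge N_0$.

Monomials are bounded by one on $\mathcal Z$. Thus (16) and (17) give $\sup_z\nu_N(z)\le N^{-r(\alpha)+o(1)}$. ∎

## Appendix F. Proof of Theorem 3

We use two-point testing with matched moments, a technique familiar from [27]. Keep $\bar\alpha$ as above, and choose $\epsilon>0$ with $(1+\epsilon)r(\alpha)<r'$. Let $n$ be the smallest integer with $n^{2\bar\alpha n}\ge N^{1+\epsilon}$. Write $T_k$ for the Chebyshev polynomials.

**The noise hides Chebyshev polynomials.** Under $t=\cos\theta$, the measure $p_0(t)\,\mathrm dt$ becomes $(1-\cos2\theta)\,\mathrm d\theta/\pi$. For $k\ge3$, the function $T_kp_0$ is therefore orthogonal to all polynomials of degree less than $k-2$. Expanding $p_\eta(x-t)$ in $t$ gives
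$$|((T_kp_0)*p_\eta)(x)|\le\frac{\sup_{|t|\le1}|p_\eta^{(k-2)}(x-t)|}{(k-2)!}.$$
By (8),
$$\int\frac{((T_kp_0)*p_\eta)^2}{p_0*p_\eta}\le C^kk^{-2\alpha k}.\tag{18}$$

**Approximation within the RKHS.** Let $J=\lceil\ln N\rceil$ and
$$e_\ell(t)=e^{-t^2/(2\ell^2)}\sum_{j\le J}\frac{t^{2j}}{(2\ell^2)^jj!}.$$
On $[-1,1]$, we have $0\le1-e_\ell\le C^J/J!$. The basis in Appendix A gives
$$\|t^ke_\ell\|^2=\ell^{2k}\sum_{j\le J}\frac{(k+2j)!}{4^j(j!)^2}\le\ell^{2k}(J+1)(k+2J)^k.$$

Let $e(z)$ be the product of these functions over the coordinates, and let $T_n$ act on the first coordinate. For large $N$, we have $|1-e|\le N^{-2}$. Since $J/n=O(\log\log N)$,
$$\|T_ne\|\le C^n(J+1)^{d/2}(n+2J)^{n/2}=n^{n/2}N^{o(1)}.$$
We can thus choose $b=n^{-n/2}N^{-o(1)}\le n^{-n/2}$ with $\|2bT_ne\|\le B$.

**The two instances.** A pair $(p,\bar g)$ denotes the following model. The first input coordinate has density $p$, and the others are independent and uniform. The output $y\in\{\pm R\}$ has conditional mean $\bar g$, which depends only on the first coordinate. The output noise is $R$-sub-Gaussian by Hoeffding's lemma.

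The other coordinates carry no information. The informative part of an observation has density
$$\tfrac12\big(\big[p\,(1+y\bar g/R^2)\big]*p_\eta\big)(x),$$
which is at least $(p_0*p_\eta)(x)/8$ when $p\ge p_0/2$ and $|\bar g|\le R/2$.

For $\alpha\le1/2$, compare $(p_0,0)$ with $(p_0,bT_n)$. By (18), their $\chi^2$-divergence is at most
$$C^nb^2n^{-2\alpha n}\le C^nn^{-2\bar\alpha n}.$$

For $\alpha>1/2$, compare
$$\big(p_0,\ \tfrac54bT_n\big)\qquad\text{with}\qquad\big(p_1,\ bT_n\big),\quad p_1=\big(1+\tfrac12T_{2n}\big)p_0.$$
The function $p_1$ is a probability density bounded by one. Since $2T_nT_{2n}=T_n+T_{3n}$,
$$p_1-p_0=\tfrac12T_{2n}p_0,\qquad bT_np_1-\tfrac54bT_np_0=\tfrac14bT_{3n}p_0.$$
By (18), the $\chi^2$-divergence is at most $C^nn^{-4\alpha n}=C^nn^{-2\bar\alpha n}$.

In both cases, the divergence is at most $N^{-1-\epsilon+o(1)}$. The total variation distance between the two samples therefore tends to zero. Replacing each $\bar g$ by $g=\bar ge$ changes each sample law by at most $1/N$ and ensures $\|g\|\le B$.

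At $(1,0,\dots,0)$, the two functions differ by at least $b/5$, which exceeds $2N^{-r'}$ for large $N$. Under one of the two instances, any estimator thus errs by at least $N^{-r'}$ with probability at least $1/2-o(1)$.

**Densities satisfying (8).** For entire $p_\eta$, Cauchy's estimate on circles of radius $n^\alpha$ reduces (8) to
$$\int\frac{\sup_{|\zeta|\le2n^\alpha}|p_\eta(x+\zeta)|^2}{(p_0*p_\eta)(x)}\,\mathrm dx\le C^n.\tag{19}$$

For the Gaussian density of variance $s^2$, which we may center,
$$|p_\eta(x+\zeta)|\le p_\eta(x)e^{(|x||\zeta|+|\zeta|^2/2)/s^2},\qquad
(p_0*p_\eta)(x)\ge p_\eta(x)e^{-(|x|+1/2)/s^2}.$$
With $\alpha=1/2$, the integral in (19) is at most $C^n\,\mathbb Ee^{C\sqrt n|\eta|}\le C^n$.

For general $\alpha$, use the Fejér density $F(x)=(1-\cos x)/(\pi x^2)$. Its characteristic function is $(1-|\omega|)_+$, and
$$|F(\zeta)|\le\frac{Ce^{|\operatorname{Im}\zeta|}}{1+|\zeta|^2},\qquad (p_0*F)(x)\ge\frac c{1+x^2}.$$
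For $\alpha=1$, take $p_\eta=F$. For $\alpha<1$, set $q=1/(1-\alpha)$ and take
$$p_\eta(x)\propto\sum_{k\ge1}e^{-k^q}kF(kx).$$
The term $k=\lceil2|\omega|\rceil+1$ shows that $\psi(\omega)\ge ce^{-C|\omega|^q}$. In both cases the law has index $\alpha$ by Lemma 1.

For $\alpha<1$, Young's inequality gives $2kn^\alpha\le k^q/2+Cn$. For every $\alpha\in(0,1]$, we therefore have
$$\sup_{|\zeta|\le2n^\alpha}|p_\eta(x+\zeta)|\le\frac{C^n}{1+x^2},\qquad(p_0*p_\eta)(x)\ge\frac c{1+x^2}.$$
This proves (19). ∎
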